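# Perfect Perceptual Quality Costs Only a Constant Factor in Adversarial Error in Stochastic Image Restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

Restoration methods that produce natural-looking images are often easier to attack than methods that produce blurry ones. We ask whether this is necessary when robustness is measured by the root mean squared error (RMSE) under worst-case input perturbations. For every prior and degradation with finite second moments, and every estimator $g$, we construct a stochastic estimator that has perfect perceptual quality on unattacked inputs and at most 16 times the adversarial RMSE of $g$. This holds in every dimension, for all threat models at once, and against an attacker who sees the random seed. For deterministic estimators no universal factor exists, even in scalar Gaussian denoising. For bounded images and atomless measurements, we determine up to universal constants the worst-case cost of a short seed and of a small joint perceptual index. We also find the exact worst-case tradeoff between the average amount of detail added to $g$ and the Lipschitz constant of that amount as a function of the output of $g$. These are existence results, and we do not claim an efficient algorithm.

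## 1. Introduction

A restoration algorithm receives a degraded measurement $Y$ of an image $X$, such as a noisy photograph or an undersampled scan, and returns an estimate $\hat X$. The estimate should be accurate, and it should remain accurate if someone tampers with the measurement. It should also have high perceptual quality, meaning that its distribution $p_{\hat X}$ is close to the distribution $p_X$ of natural images.

Without an attacker, the cost of perceptual quality is well understood. Requiring $p_{\hat X}=p_X$ increases the smallest attainable RMSE by a factor of at most $\sqrt2$, and posterior sampling meets this bound (Blau & Michaeli, 2018).

With an attacker, the evidence suggests a much higher cost. Perceptually oriented models are easier to attack in experiments (Choi et al., 2019). Ohayon, Michaeli and Elad (2024) proved that, for a non-invertible degradation, the Lipschitz constant of a deterministic estimator diverges as $p_{\hat X,Y}$ approaches $p_{X,Y}$. Their theorem does not quantify the error that an attacker can cause, nor does it say what a well-designed estimator can achieve. In their Appendix D.2 they consider an estimator that is robust, accurate and of very high perceptual quality, without settling whether one exists in general.

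In this paper we show that, in terms of adversarial error, such an estimator exists whenever a robust and accurate one does, provided that it may use a little randomness. Our contributions are as follows.

1. We turn any estimator into a stochastic one with perfect perceptual quality and at most 16 times the adversarial RMSE, for all threat models simultaneously (Theorem 4.1). Only finite second moments are assumed. Neither posterior sampling nor the minimum-MSE estimator of perfect perceptual quality admits such a guarantee (Section 4.1).

2. We determine the worst-case cost of consistency and of limited randomness. Suppose that the images have diameter at most $\Delta$, that $p_Y$ has no atoms, and that some estimator has RMSE at most $\epsilon\le\Delta/2$ under attacks of radius $r$. With $b$ random bits, perfect perceptual quality and joint perceptual index at most $\omega\le\epsilon/2$, the best guarantee on the adversarial RMSE is, up to universal constants,
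$$\min\Big\{\Delta,\ \epsilon+\frac{\epsilon r}{\omega}+\frac{\Delta}{2^{b/2}}\Big\}$$
(Corollary 4.3). For deterministic estimators, $b=0$ and this is the trivial bound $\Delta$.

3. We determine the optimal universal Lipschitz constant for the conditional amount of added detail, for every allowed excess in its average (Theorem 4.5). This addresses a question of Ohayon et al. (2024) on conditional MSE. It also improves the factor 16 to 5 when the seed is hidden.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results and illustrates them. Sections 5 and 6 give a summary and discuss limitations. The proofs are in the appendices.

## 2. Motivation and Related Works

### 2.1. Perceptual Quality and Distortion

Let $X^*=\mathbb E[X|Y]$, let $D^*$ be its MSE, and let $P^*=W_2(p_{X^*},p_X)$. Freirich et al. (2021) showed that the smallest MSE at perfect perceptual quality is $D^*+(P^*)^2$. It is attained by optimally transporting $X^*$ to $p_X$.

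Ohayon et al. (2024) observed in a Gaussian example that this estimator achieves its low average by serving unlikely inputs poorly, and they left more general settings for future work. The observation bears directly on robustness, because an attacker will move the input to a place that is served poorly. Both of our constructions work by limiting this unevenness.

### 2.2. Perceptual Quality and Robustness

Ohayon et al. (2023) argued experimentally that stochastic estimators can combine robustness with high perceptual quality, while deterministic ones cannot. They assume that the posterior changes little under small input perturbations. We prove a separation of this kind for adversarial error, without that assumption. More recently, Hotegni et al. (2026) bounded the sensitivity of flow-based restoration under Lipschitz assumptions on the velocity field. We know of no earlier bound on the price of perceptual quality under attack that holds for all inverse problems.

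As Ohayon et al. (2024) point out, a large change in the output may just replace one valid reconstruction by another. We therefore measure the distance of the attacked output from the true image.

### 2.3. Randomization and Optimal Transport

Randomization is an established defense for classifiers (Cohen et al., 2019; Pinot et al., 2020). Randomized smoothing resists a Euclidean perturbation of size $r$ by adding noise of order $r$ to every coordinate, so the size of the noise grows with the dimension. We randomize only one scalar weight in a transport cost. Stabilizing a minimizer by perturbing its objective is an idea familiar from Kalai and Vempala (2005).

Pointwise bounds for ordinary optimal transport need assumptions such as log-concavity (Caffarelli, 2000) or a lower bound on the density (Bouchitté et al., 2007). Ours hold for arbitrary measures with finite second moments because we allow slightly suboptimal plans.

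Our proofs use cyclical monotonicity (Villani, 2009), the extension formula of McShane (1934), and the cellwise approximation of plans by maps (see Pratelli, 2007). The use of Gaussian isoperimetry to produce attacks follows Fawzi et al. (2018).

## 3. Problem Formulation

A *problem* is a joint law $p_{X,Y}$ on $\mathbb R^{n_x}\times\mathbb R^{n_y}$ with finite second moments. Norms are Euclidean, and $\Delta\in[0,\infty]$ is an upper bound on the diameter of $\operatorname{supp}p_X$.

For $b\in\{0,1,\dots,\infty\}$, a *$b$-bit estimator* is $\hat X=F(Y,Z)$, where $F$ is Borel and the seed $Z$ consists of $b$ fair bits independent of $(X,Y)$. Deterministic estimators have $b=0$, and every stochastic estimator can be written with $b=\infty$. We set $\Delta2^{-b/2}=0$ when $b=\infty$.

### 3.1. Perceptual Quality and Consistency

For laws $\mu,\pi$ on a metric space, $W_2(\mu,\pi)^2$ is the infimum of $\mathbb E\,d(U,V)^2$ over couplings with $U\sim\mu$ and $V\sim\pi$. An estimator has *perfect perceptual quality* if $p_{\hat X}=p_X$. Following Ohayon et al. (2024), its *joint perceptual index* is
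$$J(\hat X)=W_2(p_{\hat X,Y},p_{X,Y}),$$
which also accounts for consistency with the measurement. Both notions refer to unattacked inputs.

### 3.2. Adversarial Error

A *threat model* $T$ assigns to each $y$ a set $T(y)\ni y$ of allowed replacements, such that $\{(y,y'):y'\in T(y)\}$ is Borel. Examples include norm balls, sparse corruptions and geometric distortions. Define
$$R_T(\hat X)^2=\mathbb E\sup_{y'\in T(Y)}\|X-F(y',Z)\|^2,\qquad R^{\rm h}_T(\hat X)^2=\mathbb E\sup_{y'\in T(Y)}\mathbb E_Z\|X-F(y',Z)\|^2 .$$
The suprema are universally measurable. In $R_T$ the attacker knows the image, the measurement, the estimator and the seed. In $R^{\rm h}_T$ the seed is hidden, so $R^{\rm h}_T\le R_T$. We write $R_r$ and $R_r^{\rm h}$ when $T(y)$ is the closed ball of radius $r$ around $y$. Thus $R_0$ is the ordinary RMSE.

Throughout, $g$ is a deterministic estimator with $R_0(g)<\infty$ and arbitrary perceptual quality, and it serves as the benchmark. Taking it deterministic loses nothing, since by Jensen's inequality averaging an estimator over its seed does not increase either error. We write
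$$P_g=W_2(p_{g(Y)},p_X),\qquad S_T(g)^2=\mathbb E\sup_{y'\in T(Y)}\|g(y')-g(Y)\|^2 .$$
The definitions and the triangle inequality give
$$P_g\le R_0(g)\le R_T(g),\qquad S_T(g)\le 2R_T(g).\tag{1}$$

## 4. The Perception-Robustness-Randomness Tradeoff

Our main result is the following.

**Theorem 4.1.** *Consider any problem, any estimator $g$ as above, and any $b\in\{0,1,\dots,\infty\}$. If $b<\infty$, assume that $p_Y$ has no atoms.*

*(a) There is a $b$-bit estimator with perfect perceptual quality such that, for every threat model $T$,*
$$R_T(\hat X)\le 16\,R_T(g)+2\Delta 2^{-b/2}.$$

*(b) For every $\omega>0$ there is a $b$-bit estimator with perfect perceptual quality and $J(\hat X)\le\omega$ such that, for every $r\ge0$,*
$$R_r(\hat X)\le 16\,R_r(g)+10\,\frac r\omega\,R_0(g)+2\Delta 2^{-b/2}.$$

*In both cases the output lies in $\operatorname{supp}p_X$ for every input and every seed.*

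*Proof.* See Appendix A. ∎

With $b=\infty$ the last term vanishes. Part (a) then says that perfect perceptual quality costs a constant factor. Part (b) says that the same is true of a joint perceptual index as small as the attack radius.

Few bits are needed. If the pixel values lie in $[0,1]$ and $g$ attains a PSNR of 30 dB, ten bits make the last term at most $2R_0(g)$.

Each of the three terms is necessary in the worst case, even when the seed is hidden.

**Theorem 4.2.** *Fix $r>0$ and $0<\epsilon\le\Delta/2<\infty$. Each of the following holds for some problem with image diameter at most $\Delta$, atomless $p_Y$, and an estimator $g$ with $R_r(g)=\epsilon$.*

*(a) Every estimator with perfect perceptual quality has $R_0(\hat X)\ge\epsilon$. Moreover, for every $b$, every $b$-bit estimator with $W_2(p_{\hat X},p_X)\le\epsilon/4$ has $R_r^{\rm h}(\hat X)\ge\frac14\Delta2^{-b/2}$.*

*(b) For a prescribed $\omega\in(0,\epsilon/2]$, every estimator with perfect perceptual quality and $J(\hat X)\le\omega$ has $R^{\rm h}_r(\hat X)\ge\frac1{12}\min\{\Delta,\epsilon r/\omega\}$.*

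*Proof.* See Appendix B. ∎

For a given problem, consider the infimum of $R_r(\hat X)$ over $b$-bit estimators with perfect perceptual quality and $J(\hat X)\le\omega$. Let $\mathcal R$ be the supremum of this quantity over all problems with image diameter at most $\Delta$, atomless $p_Y$, and some $g$ with $R_r(g)\le\epsilon$.

**Corollary 4.3.** *Let $r>0$ and $0<\epsilon\le\Delta/2<\infty$, and let $0<\omega\le\epsilon/2$ or $\omega=\infty$. Then, for every $b$,*
$$\frac1{17}\ \le\ \frac{\mathcal R}{\min\{\Delta,\ \epsilon+\epsilon r/\omega+\Delta2^{-b/2}\}}\ \le\ 16 .$$

*Proof.* The upper bound is Theorem 4.1, whose last sentence also gives $\mathcal R\le\Delta$. For the lower bound, add the inequalities $\mathcal R\ge\epsilon$, $4\mathcal R\ge\Delta2^{-b/2}$ and $12\mathcal R\ge\min\{\Delta,\epsilon r/\omega\}$. ∎

Some restriction on $\omega$ is needed here. The estimator of Theorem 4.1(a) satisfies $J(\hat X)\le R_0(\hat X)\le(1+\sqrt5)R_0(g)$ (see Appendix A), so the joint constraint costs nothing further once $\omega\ge4\epsilon$.

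For deterministic estimators whose joint perceptual index tends to zero, an elementary lower bound holds in every problem. It expresses the phenomenon found by Ohayon et al. (2024) in terms of error.

**Proposition 4.4.** *In any problem, if $f_n$ are deterministic estimators with $J(f_n)\to0$, then for every $r>0$,*
$$\liminf_{n\to\infty}R_r(f_n)^2\ \ge\ \mathbb E\sup\big\{\|X-x'\|^2:(x',y')\in\operatorname{supp}p_{X,Y},\ \|y'-Y\|<r\big\}.$$

*Proof.* See Appendix B. ∎

If the degradation ends with additive nondegenerate Gaussian noise, then $\operatorname{supp}p_{X,Y}=\operatorname{supp}p_X\times\mathbb R^{n_y}$. The limiting adversarial RMSE is then at least half the diameter of the image set, however weak the noise and the attack are.

### 4.1. Toy Example Illustration

Let $X=\Delta$ with probability $p$ and $X=0$ otherwise, as for a rare lesion in a scan. Let $Y=X+N$ with independent $N\sim\mathcal N(0,1)$. The estimator $g\equiv0$ has $R_T(g)^2=p\Delta^2$ for every $T$. Fix $\Delta,r>0$ and let $p\to0$.

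We use the Gaussian isoperimetric inequality (Borell, 1975). If $\gamma=\mathcal N(0,\sigma^2I)$ and $A^r$ is the open $r$-neighborhood of a Borel set $A$, then
$$\gamma(A^r)\ge\Phi\big(\Phi^{-1}(\gamma(A))+r/\sigma\big),\tag{2}$$
where $\Phi$ is the standard normal distribution function.

**Deterministic estimators.** Suppose that $f$ has perfect perceptual quality. Let $A=\{y:f(y)=\Delta\}$ and $\gamma=\mathcal N(0,1)$. Then
$$(1-p)\gamma(A)+p\gamma(A-\Delta)=p.$$
Hence $\gamma(A)\to0$, so $\gamma(A-\Delta)\to0$ by absolute continuity, and therefore $\gamma(A)/p\to1$. Since $\Phi(s+r)/\Phi(s)\to\infty$ as $s\to-\infty$, inequality (2) gives
$$\frac{R_r(f)^2}{R_r(g)^2}\ge\frac{(1-p)\gamma(A^r)}{p}\to\infty .$$
This includes the minimum-MSE estimator of perfect perceptual quality, which here is a threshold rule.

**Posterior sampling.** We have $\mathbb P(X=\Delta|Y=y)/p\to e^{\Delta y-\Delta^2/2}$. The attack $y'=Y+r$ and Fatou's lemma give
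$$\liminf_{p\to0}\frac{R_r^{\rm h}(\hat X)^2}{R_r(g)^2}\ge \mathbb E\,e^{\Delta(N+r)-\Delta^2/2}=e^{r\Delta}.$$
This is arbitrarily large for large $\Delta$.

In both cases the lesion is produced mainly on a few inputs, which the attacker can reach. The remedy in this example is to output the lesion with probability $p$ regardless of the input. In general, the images that may be produced depend on the input, and the outputs must be spread over nearby inputs at all scales at once.

### 4.2. Transport with a Random Weight

The following construction does this spreading. Draw an integer $K\ge0$ with $\mathbb P(K=k)=\frac78\,8^{-k}$. Then optimally transport the pair $(g(Y),K)$ to $p_X$ for the cost
$$t_K\,\|g(Y)-x\|^2,\qquad t_k=1+\eta2^{-k},$$
where $\eta>0$ is a parameter. Theorem 4.1 uses $\eta=4$.

Since the weights decrease, the optimal plan assigns long displacements to large values of $K$. Cyclical monotonicity makes this quantitative. The displacement at an attacked input $y'$ with seed $k$ is at most the displacement at the clean input $y$ with seed $k+1$, plus $O(2^k)\|g(y')-g(y)\|$.

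Seed $k+1$ is only eight times less likely than seed $k$, and $\mathbb E\,4^K$ is finite. Both terms can therefore be averaged at a constant cost. The argument uses only the triangle inequality, which is why neither the dimension nor the threat model appears.

### 4.3. Conditional MSE

We next ask how evenly the added detail can be distributed over the inputs when its mean square may exceed the minimum $P_g^2$ by a factor $1+\eta$. Define
$$B(\eta)=\begin{cases}\sqrt{\dfrac{2(2+\eta)^3}{27\eta^2}},&0<\eta\le4,\\[2mm]1,&\eta\ge4.\end{cases}$$

**Theorem 4.5.** *For any problem, any $g$ as above and any $\eta>0$, there are a stochastic estimator $F(Y,Z)$ with perfect perceptual quality and a $B(\eta)$-Lipschitz function $\rho:\mathbb R^{n_x}\to[0,\infty)$ such that*
$$\mathbb E_Z\|F(y,Z)-g(y)\|^2\le\rho(g(y))^2\ \text{ for all }y,\qquad \mathbb E\,\rho(g(Y))^2\le(1+\eta)P_g^2 .\tag{3}$$
*The first inequality is an equality for $p_Y$-almost every $y$.*

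*For every $\eta>0$, no constant smaller than $B(\eta)$ allows (3) in all problems. This remains so if $X$ and $Y$ are binary and $g$ is the posterior mean.*

*Proof.* See Appendix C. ∎

When $g$ is the posterior mean, this estimator has MSE at most $D^*+(1+\eta)(P^*)^2$. For almost every $y$, its conditional MSE is
$$\mathbb E\big[\|X-\hat X\|^2\,\big|\,Y=y\big]=\operatorname{tr}\operatorname{Cov}(X|Y=y)+\rho(g(y))^2 .$$
Since $B(\eta)\to\infty$ as $\eta\to0$, the exactly optimal estimator admits no universal Lipschitz bound on $\rho$. Any fixed excess in the average yields one.

For general $g$, inequality (3) and the Lipschitz property give, for all $x,y,y'$,
$$\big(\mathbb E_Z\|x-F(y',Z)\|^2\big)^{1/2}\le\|x-g(y')\|+\rho(g(y))+B(\eta)\|g(y')-g(y)\|.$$
Hence, for every threat model,
$$R^{\rm h}_T(\hat X)\le R_T(g)+\sqrt{1+\eta}\,P_g+B(\eta)S_T(g).\tag{4}$$
With $\eta=2$ we have $B(\eta)^2=32/27$, and (1) gives $R_T^{\rm h}(\hat X)\le5R_T(g)$.

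Conversely, Appendix C gives examples, with $g$ the posterior mean, in which perfect perceptual quality and MSE at most $D^*+(1+\eta)(P^*)^2$ force
$$R^{\rm h}_T(\hat X)\ge(B(\eta)-1-o(1))\,R_T(g).$$
Thus, for small $\eta$, coming within $\eta(P^*)^2$ of the optimal MSE multiplies the adversarial error of the posterior mean by $\Theta(1/\eta)$ in the worst case.

## 5. Summary

For stochastic estimators, perfect perceptual quality costs at most a universal factor in adversarial RMSE, even if the attacker sees the seed. Larger costs can come from too little randomness, from a joint perceptual index far below the attack radius, or from insisting on the minimum unattacked MSE. We determined the worst-case order of each of these costs in the ranges stated above.

## 6. Limitations

Our bounds concern the reconstruction error and the amount of added detail. They do not make the estimator itself Lipschitz. An attacker may still switch between outputs of similar error, as in the attribute attacks of Ohayon et al. (2024). Perfect perceptual quality is guaranteed only on unattacked inputs.

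The constructions use the true distributions and solve transport problems exactly. We do not analyze their sample or computational complexity, and we report no experiments.

Theorem 4.2 is a worst-case statement based on rare images, and particular problems may be easier. The function $B$ is optimal, but we do not claim this for the factors 16 and 5.

## A. Proof of Theorem 4.1

We use two standard facts about Polish spaces.

- For a continuous nonnegative cost $c$ with finite optimal value, an optimal plan exists. Any two points $(u,v),(u',v')$ of its support satisfy $c(u,v)+c(u',v')\le c(u,v')+c(u',v)$ (Villani, 2009, Theorems 4.1 and 5.10).
- A finite atomless Borel measure can be pushed by a Borel map onto any Borel measure of the same mass.

The first lemma compares displacements under two different weights.

**Lemma A.1.** *Let $0<s<t$, and let $u,v,u',v'$ be points of a metric space with*
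$$s\,d(u,v)^2+t\,d(u',v')^2\le s\,d(u,v')^2+t\,d(u',v)^2 .$$
*Then*
$$d(u',v')\le d(u,v)+\frac{t+s}{t-s}\,d(u,u').$$

*Proof.* Put $a=d(u,v)$, $a'=d(u',v')$ and $c=d(u,u')$. Since $d(u,v')\le a'+c$ and $d(u',v)\le a+c$,
$$t\big(a'^2-(a+c)^2\big)\le s\big((a'+c)^2-a^2\big).$$
If $a+a'+c=0$ there is nothing to prove. Otherwise, divide by it to get $t(a'-a-c)\le s(a'-a+c)$, which is the claim. ∎

For $m\in\{0,1,\dots,\infty\}$, let $K$ be independent of $(X,Y)$ with
$$q_k=\mathbb P(K=k)=\tfrac78\,8^{-k}\quad(0\le k<m),\qquad q_m=\mathbb P(K=m)=8^{-m}\quad(\text{if }m<\infty).$$
Note that $q_k\le8q_{k+1}$ for all $k<m$. For $\eta>0$, put $t_k=1+\eta2^{-k}$ and
$$L_k=\frac{t_k+t_{k+1}}{t_k-t_{k+1}}=3+\frac{2^{k+2}}\eta .$$

**Lemma A.2.** *Assume that $p_Y$ has no atoms. Let $(M,d)$ be a complete separable metric space, let $G:\mathbb R^{n_y}\to M$ be Borel, and let $\mu$ be the law of $G(Y)$. Let $\pi$ be a law on $M$ with $W_2(\mu,\pi)\le w$, where $0<w<\infty$.*

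*Then there are Borel maps $F_k:\mathbb R^{n_y}\to\operatorname{supp}\pi$, one for each value of $K$, and $L_k$-Lipschitz functions $H_k:M\to[0,\infty)$ for $k<m$, such that:*

1. *$F_K(Y)\sim\pi$ and $\|d(G(Y),F_K(Y))\|_{L^2}\le\sqrt{1+\eta}\,w$.*
2. *$d(G(y),F_k(y))\le H_k(G(y))$ for every $y$ and every $k<m$.*
3. *$\|H_K(G(Y))\mathbf 1_{K<m}\|_{L^2}\le\sqrt{8(1+\eta)}\,w$.*

*Proof.* **The plan.** Let $((U,K),V)$ be an optimal coupling of $\mu\otimes p_K$ and $\pi$ for the cost $t_kd(u,v)^2$. A $W_2$-optimal coupling of $\mu$ and $\pi$, drawn independently of $K$, costs at most $w^2\,\mathbb E\,t_K$. Therefore
$$w_1^2:=\mathbb E\,d(U,V)^2\le\frac{\mathbb E\,t_K}{\inf_k t_k}\,w^2<(1+\eta)w^2,$$
where the infimum is over the values of $K$. The last inequality is strict because $\inf_kt_k>1$ when $m<\infty$, and $\mathbb E\,t_K<1+\eta$ when $m=\infty$. Set $\zeta=\sqrt{1+\eta}\,w-w_1>0$.

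**The Lipschitz bounds.** Let $\gamma_k$ be the law of $(U,V)$ given $K=k$, and let $\Gamma_k$ be its support. The first marginal of each $\gamma_k$ is $\mu$. For $k<m$ define
$$h_k(u')=\inf_{(u,v)\in\Gamma_{k+1}}\big[d(u,v)+L_k\,d(u,u')\big].$$
This function is finite, nonnegative and $L_k$-Lipschitz. It has three further properties:

- (i) $d(u',v')\le h_k(u')$ for $(u',v')\in\Gamma_k$. This follows from optimality and Lemma A.1 with $s=t_{k+1}$ and $t=t_k$.
- (ii) $h_k(u)\le d(u,v)$ for $(u,v)\in\Gamma_{k+1}$, by definition.
- (iii) $d(u',\operatorname{supp}\pi)\le h_k(u')$ for all $u'\in M$, because $L_k\ge1$ and $\Gamma_{k+1}\subset M\times\operatorname{supp}\pi$.

By (ii),
$$\sum_{k<m}q_k\int h_k^2\,d\mu\le8\sum_{k<m}q_{k+1}\int d(u,v)^2\,d\gamma_{k+1}\le8w_1^2 .$$
Thus $H_k=h_k+\zeta$ satisfies conclusion 3.

**From the plan to maps.** For each value $k$ of $K$, partition $M$ into countably many Borel cells of diameter at most $\zeta_k=\zeta/(2+2L_k)$. Fix a point in each cell, and let $c_k(u)$ be the point fixed in the cell of $u$.

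For each cell $C$, the restriction of $p_Y$ to $G^{-1}(C)$ is atomless and has the same mass as $\gamma_k(C\times\cdot)$. Choose a Borel map pushing the former onto the latter, and combine these maps into $F_k$. Then $(c_k(G(Y)),F_k(Y))$ has the law of $(c_k(U),V)$ under $\gamma_k$. Consequently $F_K(Y)\sim\pi$, and
$$\|d(G(Y),F_K(Y))\|_{L^2}\le w_1+2\sup_k\zeta_k\le w_1+\zeta .$$
This is conclusion 1.

For $k<m$, the function $d(u,v)-h_k(u)$ is $(1+L_k)$-Lipschitz in $u$, and by (i) it is nonpositive $\gamma_k$-almost surely. Pass from $U$ to $c_k(U)$, use the equality of laws, and then pass from $c_k(G(Y))$ to $G(Y)$. This gives
$$d(G(Y),F_k(Y))-h_k(G(Y))\le2(1+L_k)\zeta_k=\zeta\quad\text{almost surely}.$$
So conclusion 2 holds outside a Borel null set. For every value $k$ of $K$, so does $F_k(y)\in\operatorname{supp}\pi$.

On these null sets, redefine $F_k(y)$ as the first point of a fixed dense sequence in $\operatorname{supp}\pi$ whose distance from $G(y)$ is less than $d(G(y),\operatorname{supp}\pi)+\zeta$. By (iii), conclusion 2 now holds for every $y$. Conclusions 1 and 3 are unaffected. ∎

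**Proof of Theorem 4.1.** If $R_0(g)=0$, replace $g(y)$ by a Borel choice of nearest point in $\operatorname{supp}p_X$. The resulting estimator equals $X$ almost surely, and its error at any input is at most twice that of $g$. Both parts follow, so assume $R_0(g)>0$.

Put $m=\lfloor b/3\rfloor$, and let $K$ count the initial all-zero triples of seed bits, up to a maximum of $m$. If $b=\infty$, assign $K=0$ to the all-zero seed. Then $K$ has the law specified above, and $8^{-m/2}\le2\cdot2^{-b/2}$.

If $p_Y$ has atoms, then $b=\infty$. In that case we use the even-numbered bits for $K$ and the odd-numbered bits for a uniform variable $\xi$. We apply Lemma A.2 to the input $(Y,\xi)$, with $G$ ignoring $\xi$. Conclusion 2 then holds for every $(y,\xi)$, so the argument below is unchanged.

*(a)* Apply Lemma A.2 with $M=\mathbb R^{n_x}$, $G=g$, $\pi=p_X$ and $w=R_0(g)$, and set $\hat X=F_K(Y)$. This estimator has perfect perceptual quality. For $k<m$ and any $y'$,
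$$\|X-F_k(y')\|\le\|X-g(y')\|+H_k(g(Y))+L_k\|g(y')-g(Y)\| .\tag{5}$$
For $k=m$, the left side is almost surely at most $\Delta$ for all $y'$. Also,
$$\|L_K\mathbf 1_{K<m}\|_{L^2}\le3+\frac4\eta\Big(\sum_{k\ge0}\tfrac78\,2^{-k}\Big)^{1/2}=3+\frac{2\sqrt7}\eta .$$
Take the supremum over $y'\in T(Y)$ and then $L^2$ norms. Since $K$ is independent of $Y$,
$$R_T(\hat X)\le R_T(g)+\sqrt{8(1+\eta)}\,w+\Big(3+\frac{2\sqrt7}\eta\Big)S_T(g)+2\Delta2^{-b/2}.\tag{6}$$
Choose $\eta=4$. By (1), the first three terms sum to at most $(7+\sqrt{40}+\sqrt7)R_T(g)\le16R_T(g)$. Conclusion 1 also gives $R_0(\hat X)\le(1+\sqrt5)R_0(g)$.

*(b)* Let $\eta=4$ and $\lambda=\sqrt5R_0(g)/\omega$. Equip $M=\mathbb R^{n_x}\times\mathbb R^{n_y}$ with the metric
$$d\big((x,y),(x',y')\big)^2=\|x-x'\|^2+\lambda^2\|y-y'\|^2 .$$
Take $G(y)=(g(y),y)$ and $\pi=p_{X,Y}$. Coupling $G(Y)$ with $(X,Y)$ shows that we may take $w=R_0(g)$.

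Write $F_K(Y)=(\hat X,\tilde Y)$. This pair has law $p_{X,Y}$, so $\hat X$ has perfect perceptual quality. By conclusion 1,
$$J(\hat X)\le\|Y-\tilde Y\|_{L^2}\le\sqrt5\,w/\lambda=\omega .$$
For $k<m$ and $\|y'-Y\|\le r$, the first component of $F_k(y')$ is at distance at most
$$\|X-g(y')\|+H_k(G(Y))+L_k\big(\|g(y')-g(Y)\|+\lambda r\big)$$
from $X$. For every $k$, this component lies in $\operatorname{supp}p_X$. Hence (6) holds with the additional term $(3+\sqrt7/2)\lambda r\le10R_0(g)\,r/\omega$. ∎

## B. Proofs of Theorem 4.2 and Proposition 4.4

**Proof of Theorem 4.2.** *(a)* Put $p=\epsilon^2/\Delta^2\le\frac14$. Let $X=\Delta$ with probability $p$ and $X=0$ otherwise. Let $Y\sim\mathcal N(0,\sigma^2I)$, in any dimension, be independent of $X$, where $\sigma=r/\sqrt{2\log(2/p)}$.

The estimator $g\equiv0$ has $R_r(g)=\epsilon$. An estimator with perfect perceptual quality is an independent copy of $X$, so its MSE is $2p(1-p)\Delta^2\ge\epsilon^2$.

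The second claim is trivial for $b=\infty$, so let $b<\infty$. Suppose that $W_2(p_{\hat X},p_X)\le\epsilon/4$, and put $q=\mathbb P(\hat X\ge\Delta/2)$. Every coupling of $p_X$ and $p_{\hat X}$ moves mass at least $p-q$ by a distance of at least $\Delta/2$. Thus $(p-q)\Delta^2/4\le\epsilon^2/16$, which gives $q\ge3p/4$.

For some seed value $z$, the set $A=\{y:F(y,z)\ge\Delta/2\}$ therefore has $p_Y(A)\ge3p/4$. Since $\Phi(-r/\sigma)\le p/2$, inequality (2) gives $p_Y(A^r)\ge\frac12$.

With probability at least $3/8$ we have $X=0$ and $Y\in A^r$. On this event the attacker can choose $y'\in A$, for which $\mathbb E_Z|F(y',Z)|^2\ge2^{-b}\Delta^2/4$. Hence
$$R^{\rm h}_r(\hat X)^2\ge\tfrac3{32}\Delta^22^{-b}\ge\tfrac1{16}\Delta^22^{-b}.$$

*(b)* Put $L=\min\{\Delta,\epsilon r/(6\omega)\}$. It suffices to force $R^{\rm h}_r(\hat X)\ge L/2$. If $L<2\epsilon$, the problem of part (a) does this.

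Otherwise, let $p=\epsilon^2/L^2\le\frac14$. Let $\beta$ be Bernoulli with parameter $p$, let $\xi$ be independent and uniform on $[0,1]$, and set
$$X=L\beta,\qquad Y=\tfrac r3(2\beta+\xi).$$
Again $g\equiv0$ has $R_r(g)=\epsilon$. Write $I_0=[0,r/3]$ and $I_1=[2r/3,r]$.

Let $\hat X$ have perfect perceptual quality and $J(\hat X)\le\omega$, and put $q=\mathbb P(\hat X=L,\,Y\in I_1)$. Both joint laws are supported on $\{0,L\}\times(I_0\cup I_1)$. They give $\{L\}\times I_1$ the masses $p$ and $q$, so
$$\omega^2\ge(p-q)\min\{L^2,r^2/9\}.$$
We have $pL^2=\epsilon^2\ge4\omega^2$, and the choice of $L$ gives $pr^2/9\ge4\omega^2$. It follows that $q/p\ge\frac34$.

Some $y^*\in I_1$ therefore satisfies $\mathbb P(F(y^*,Z)=L)\ge\frac34$. Every point of $I_0$ is within distance $r$ of $y^*$, so
$$R^{\rm h}_r(\hat X)^2\ge(1-p)\tfrac34L^2\ge\tfrac9{16}L^2 .\qquad∎$$

**Proof of Proposition 4.4.** Fix $(x,y)$ and a point $(x',y')\in\operatorname{supp}p_{X,Y}$ with $\|y'-y\|<r$. The laws $p_{f_n(Y),Y}$ converge weakly to $p_{X,Y}$. Every open ball around $(x',y')$ therefore has positive mass under them for all large $n$, and so meets the graph of $f_n$. Shrinking the ball gives
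$$\liminf_{n\to\infty}\sup_{\|y''-y\|\le r}\|x-f_n(y'')\|\ge\|x-x'\| .$$
Take the supremum over $(x',y')$, square, and apply Fatou's lemma. ∎

## C. Proof of Theorem 4.5

Write $B=B(\eta)$. We first note that
$$B^2=\max_{\tau\ge1}\ \tau^2\Big(1-\frac{\eta(\tau-1)}2\Big).\tag{7}$$
Indeed, differentiation shows that the maximum is at $\tau=2(2+\eta)/(3\eta)$ when $\eta\le4$, and at $\tau=1$ otherwise. In particular $B\ge1$.

We will replace the constraint on the output distribution by a price $\psi(v)$ for each output $v$. The next lemma solves the resulting problem. For a Markov kernel $\kappa$, put
$$\rho_\kappa(u)=\Big(\int d(u,v)^2\,\kappa(u,dv)\Big)^{1/2}.$$

**Lemma C.1.** *Let $\mathcal U,\mathcal V$ be nonempty finite subsets of a metric space. For $\psi:\mathcal V\to\mathbb R$ define*
$$\psi^*(u)=\min_{v\in\mathcal V}\big[\psi(v)+(1+\eta)d(u,v)^2\big].$$
*There is a kernel $\kappa$ from $\mathcal U$ to $\mathcal V$ such that $\rho_\kappa$ is $B$-Lipschitz and, for all $u\in\mathcal U$,*
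$$\sum_v\kappa(u,v)\big[\psi(v)+d(u,v)^2\big]\le\psi^*(u).\tag{8}$$

*Proof.* Call a law on $\mathcal V$ *admissible at $u$* if it satisfies (8) in place of $\kappa(u,\cdot)$. The admissible laws form a compact convex set, which contains the point mass at any minimizer defining $\psi^*(u)$. Their root mean square distances from $u$ therefore fill a nonempty interval $[\ell(u),h(u)]$. We claim that
$$\ell(u')\le h(u)+B\,d(u,u')\quad\text{for all }u,u'\in\mathcal U.\tag{9}$$
Given (9), the function $\rho(u')=\min_u[h(u)+B\,d(u,u')]$ is $B$-Lipschitz and lies between $\ell$ and $h$. Choosing at each $u$ an admissible law with root mean square distance $\rho(u)$ then proves the lemma.

To prove (9), we may assume $u\ne u'$ and rescale $d$ and $\psi$ so that $d(u,u')=1$. Let $v$ and $v'$ be minimizers for $\psi^*(u)$ and $\psi^*(u')$. Put
$$a=d(u,v),\qquad a'=d(u',v'),\qquad\tau=a'-a,\qquad s=a+a'+1 .$$
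Then $h(u)\ge a$ and $\ell(u')\le a'$. Since $B\ge1$, three cases are immediate:

- If $\tau\le1$, then $\ell(u')\le a+1\le h(u)+1$.
- If $\delta_{v'}$ is admissible at $u$, then $h(u)\ge d(u,v')\ge a'-1\ge\ell(u')-1$.
- If $\delta_v$ is admissible at $u'$, then $\ell(u')\le d(u',v)\le a+1\le h(u)+1$.

Assume that none of these holds. Put $c=\psi(v)-\psi(v')$ and $A=a'^2-d(u',v)^2$. Since $\delta_{v'}$ is not admissible at $u$,
$$c<d(u,v')^2-(1+\eta)a^2\le(a'+1)^2-a^2=(\tau+1)s .$$
Also $A\ge a'^2-(a+1)^2=(\tau-1)s>0$. Hence $c-A<2s$.

The mixture $(1-\lambda)\delta_{v'}+\lambda\delta_v$ is admissible at $u'$ exactly when $\lambda(c-A)\le\eta a'^2$. This fails at $\lambda=1$. So $\lambda=\eta a'^2/(c-A)$ lies in $(0,1)$ and gives an admissible mixture. Therefore
$$\ell(u')^2\le a'^2-\lambda A\le a'^2\Big(1-\frac{\eta(\tau-1)}2\Big).$$
The last factor must be nonnegative, so it equals $\alpha^2$ for some $\alpha\in[0,1]$. By (7),
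$$\ell(u')\le\alpha(a+\tau)\le a+\alpha\tau\le h(u)+B .\qquad∎$$

**Lemma C.2.** *Let $\mu,\pi$ be laws with finite second moments on a complete separable metric space. There are a coupling $(U,V)$ of $\mu$ and $\pi$ and a $B$-Lipschitz function $\rho\ge0$ such that*
$$\mathbb E[d(U,V)^2\,|\,U]=\rho(U)^2\ \text{ almost surely},\qquad\mathbb E\,d(U,V)^2\le(1+\eta)W_2(\mu,\pi)^2 .$$

*Proof.* **Finite supports.** Let $\mathcal K$ be the set of kernels from $\operatorname{supp}\mu$ to $\operatorname{supp}\pi$ for which $\rho_\kappa$ is $B$-Lipschitz. It is nonempty and compact. It is also convex. Indeed, $\rho_{\lambda\kappa+(1-\lambda)\kappa'}$ is the Euclidean norm of $(\sqrt\lambda\,\rho_\kappa,\sqrt{1-\lambda}\,\rho_{\kappa'})$, which is a $B$-Lipschitz map into $\mathbb R^2$.

The function
$$\mathcal L(\kappa,\psi)=\sum_{u,v}\mu(u)\kappa(u,v)\big[d(u,v)^2+\psi(v)\big]-\sum_v\pi(v)\psi(v)$$
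is affine in each argument. For every $\psi$, Lemma C.1 gives
$$\min_{\kappa\in\mathcal K}\mathcal L(\kappa,\psi)\le\int\psi^*d\mu-\int\psi\,d\pi\le(1+\eta)W_2(\mu,\pi)^2 .$$
The second inequality follows by integrating $\psi^*(u)-\psi(v)\le(1+\eta)d(u,v)^2$ against an optimal coupling.

For a continuous biaffine function on a product of convex sets, one of which is compact, the minimum over the compact set and the supremum over the other can be exchanged (Sion, 1958). Hence some $\kappa\in\mathcal K$ satisfies
$$\sup_\psi\mathcal L(\kappa,\psi)\le(1+\eta)W_2(\mu,\pi)^2.$$
This supremum is infinite unless $\kappa$ carries $\mu$ to $\pi$, and in that case it equals the transport cost of $\kappa$. Finally, extend $\rho_\kappa$ to the whole space by $u'\mapsto\min_u[\rho_\kappa(u)+B\,d(u,u')]$.

**General laws.** Choose finitely supported $\mu_n,\pi_n$ converging to $\mu,\pi$ in $W_2$. Let $(U_n,V_n)$ and $\rho_n$ be as above, and fix a point $o$. The numbers $\rho_n(o)$ are bounded, because
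$$\rho_n(o)\le\|\rho_n(U_n)\|_{L^2}+B\,\|d(o,U_n)\|_{L^2}.$$
By separability, a subsequence of $\rho_n$ converges pointwise to a $B$-Lipschitz function $\rho\ge0$. By tightness and Skorokhod's representation, we may also assume that $(U_n,V_n)\to(U,V)$ almost surely, where $(U,V)$ couples $\mu$ and $\pi$. Then $\rho_n(U_n)\to\rho(U)$ almost surely.

Convergence in $W_2$ makes $d(o,U_n)^2$ and $d(o,V_n)^2$ uniformly integrable. The same is then true of $d(U_n,V_n)^2$ and $\rho_n(U_n)^2$. We may therefore pass to the limit in the cost bound and in the identity
$$\mathbb E[\varphi(U_n)\,d(U_n,V_n)^2]=\mathbb E[\varphi(U_n)\,\rho_n(U_n)^2]$$
for every bounded continuous $\varphi$. This proves both conclusions. ∎

**Proof of Theorem 4.5.** **Existence.** Apply Lemma C.2 to $\mu=p_{g(Y)}$ and $\pi=p_X$, and let $\kappa(u,\cdot)$ be the conditional law of $V$ given $U=u$. On the $\mu$-null set where $\rho_\kappa(u)\ne\rho(u)$, replace $\kappa(u,\cdot)$ by $\delta_u$. The estimator that samples from $\kappa(g(y),\cdot)$ has all the required properties.

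**Optimality.** Let $\tau\ge1$ attain the maximum in (7), and let $p>0$ be small. Take $X\in\{0,1+\tau\}$ and $Y\in\{0,1\}$ with $\mathbb P(Y=1)=p$. Specify the posteriors through their means,
$$g(1)=1,\qquad g(0)=a:=\frac{p\tau}{1-p}.$$
Then $\mathbb EX=p(1+\tau)$, so $\mathbb P(X=1+\tau)=p$. Sending $1$ to $1+\tau$ and $a$ to $0$ shows that
$$P_g^2\le p\tau^2+(1-p)a^2=\frac{p\tau^2}{1-p}.$$

Consider any estimator with perfect perceptual quality and $\mathbb E|\hat X-g(Y)|^2\le(1+\eta)P_g^2$. The latter condition follows from (3), and it is equivalent to having MSE at most $D^*+(1+\eta)(P^*)^2$. Put $\lambda=\mathbb P(\hat X=0|Y=1)$. Perfect perceptual quality forces $\mathbb P(\hat X=1+\tau,\,Y=0)=p\lambda$. Moreover,
$$v:=\mathbb E\big[|\hat X-1|^2\,\big|\,Y=1\big]=\tau^2-\lambda(\tau^2-1).$$
The cost constraint, divided by $p$, implies
$$v+\lambda(1+\tau-a)^2\le\frac{(1+\eta)\tau^2}{1-p}.$$
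As $p\to0$ this reads $\lambda(2+2\tau)\le\eta\tau^2+o(1)$. Hence
$$v\ge\tau^2\Big(1-\frac{\eta(\tau-1)}2\Big)-o(1)=B^2-o(1).$$

If $\rho$ satisfies (3), then $\rho(1)\ge\sqrt v\ge B-o(1)$, while $(1-p)\rho(a)^2\le(1+\eta)P_g^2\to0$. Since $1-a\to1$, the Lipschitz constant of $\rho$ is at least $B-o(1)$. Any constant below $B$ therefore fails for small $p$.

Finally, let $T$ allow the attacker to flip $Y$. Then $R_T(g)\to1$. Choosing the input $1$ whenever $X=0$ gives
$$R^{\rm h}_T(\hat X)\ge\sqrt{1-p}\,\big(\sqrt v-1\big)\ge B-1-o(1),$$
which is the lower bound stated after (4). ∎
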